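# Existence and Strong Convergence Theorems for Monotone Borel Equilibrium Problems without Lower Semicontinuity

Claude

*Autonomous unpublished manuscript*

We determine when lower semicontinuity can be deleted from the standard hypotheses on a monotone equilibrium bifunction. Let $C$ be a nonempty closed convex subset of a smooth, strictly convex, and reflexive Banach space. We prove that every Borel bifunction on $C$ satisfying the remaining hypotheses has everywhere defined resolvents if and only if the Banach space generated by $C-C$ is reflexive. This covers every $C$ with closed affine hull, including the positive cone of $L^p$, $1<p<\infty$. For arbitrary closed convex $C$, such a Borel bifunction has resolvents if it is upper semicontinuous in its first variable at the points of the diagonal. In both cases, the monotone hybrid algorithm converges strongly when the space is uniformly convex and uniformly smooth and a common solution exists. The Borel assumption cannot be omitted in infinite dimensions.

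## 1. Introduction

Given a nonempty closed convex set $C$ in a real Banach space $E$ and a function $f:C\times C\to\mathbb R$, we study the solution set

$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.\tag{1.1}$$

The following conditions are used throughout:

(A1) $f(x,x)=0$ for $x\in C$;

(A2) $f(x,y)+f(y,x)\le 0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}f((1-t)x+tz,y)\le f(x,y)$ for $x,y,z\in C$;

(A4) each $f(x,\cdot)$ is convex.

Resolvent methods for (1.1) rest on the next theorem, where $J$ is the duality mapping.

**Theorem 1.1** (see Blum and Oettli [2], Takahashi and Zembayashi [3]). *Let $E$ be smooth, strictly convex, and reflexive. Suppose that $f$ satisfies (A1)–(A4) and that each $f(x,\cdot)$ is lower semicontinuous. Then, for $x\in E$ and $r>0$, exactly one point $u=T_rx\in C$ satisfies*

$$f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0\quad\forall y\in C.\tag{1.2}$$

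In 2008, Su et al. [4] used the monotone hybrid method to weaken the continuity required of a mapping $T$ in fixed point problems. Cheng and Tian [1] combined that method with $T_r$ and stated their convergence theorem under (A1)–(A4) alone. Their argument uses lower semicontinuity twice, in defining $T_r$ and in passing from their (3.29) to (3.30). The omission may have been unintended, but it raises a basic question: does the theory need this hypothesis?

The existence theorems known to us require a topological condition beyond (A3). Those of Fan [5] and Brezis et al. [6] impose upper semicontinuity, or a substitute, in the first variable, for a topology that provides compactness. The results for monotone and generalized monotone bifunctions in [2, 7, 8] use closed sublevel sets in the second variable, for $f$ or a regularization of $f$. For the connection with maximal monotone operators, see [9–11]. By contrast, (A1)–(A4) involve only finite-dimensional sections of $C$.

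In this paper, we answer the question for *Borel* bifunctions, that is, those that are Borel measurable on $C\times C$ for the norm topology. The answer depends on the Banach space $E_C$ generated by $C-C$, defined in Section 2. Lower semicontinuity can be deleted from Theorem 1.1 for all Borel $f$ exactly when $E_C$ is reflexive (Theorem 3.3). No interior point is required. For Borel $f$ on an arbitrary closed convex $C$, it can be replaced by

(D) $\limsup_{y\to x,\ y\in C}f(y,x)\le0$ for every $x\in C$, with $y\to x$ in norm.

Under (A1) and (A2), condition (D) follows from norm lower semicontinuity in the second variable, and also from norm upper semicontinuity in the first. We show that the main theorem of [1] is false as printed, and we prove a corrected form in both of the above cases (Theorem 4.1).

The existence proof constructs, from the absence of a solution, two independent random points that violate (A2) on average. Its nested finite families are modeled on the proofs of Choquet's capacitability theorem [12] and of the theorem of Dolecki et al. [13]. The use of a probability measure as an obstruction was suggested by Ambrosio et al. [14]. Lemma 2.2 is in the spirit of classical automatic continuity arguments and of Fuglede's lemma [15]. Lemma 2.7 uses the leave-one-out device of learning theory [16].

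## 2. Preliminaries

When $E$ is smooth, strictly convex, and reflexive, $J:E\to E^*$ is bijective, strictly monotone, and norm-to-weak continuous. Put $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$, and let $\Pi_Cx$ be the minimizer of $\phi(\cdot,x)$ on $C$. A mapping $T:C\to C$ with fixed point set $F(T)$ is *hemirelatively nonexpansive* if $\phi(p,Tx)\le\phi(p,x)$ for $p\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

**Lemma 2.1** (see [4, 17–19]). *Let $E$ be uniformly convex and uniformly smooth.*

1. *For $x\in E$ and $y\in C$, we have $\langle \Pi_Cx-y,Jx-J\Pi_Cx\rangle\ge0$ and $\phi(y,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(y,x)$.*
2. *If $\phi(x_n,y_n)\to0$ and one of the sequences is bounded, then $\|x_n-y_n\|\to0$.*
3. *For each ball of $E^*$ there is a continuous strictly increasing $\gamma$ with $\gamma(0)=0$ such that, for $a,b$ in the ball and $t\in[0,1]$,*
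$$\|ta+(1-t)b\|^2\le t\|a\|^2+(1-t)\|b\|^2-t(1-t)\gamma(\|a-b\|).$$
4. *The fixed point set of a hemirelatively nonexpansive mapping is closed and convex.*

If $C$ is weakly compact, let $E_C$ be the linear span of $C-C$, with the norm $\|\cdot\|_C$ whose closed unit ball is $C-C$. This is a Banach space continuously embedded in $E$.

If $C$ is any nonempty closed convex subset of a reflexive space, fix $y_0\in C$ and put $C^R=\{x\in C:\|x-y_0\|\le R\}$. For $R\ge1$ we have $C^1\subset C^R\subset y_0+R(C^1-y_0)$. Thus the spaces $E_{C^R}$ all equal $\operatorname{span}(C-C)$ and have equivalent norms. We denote this space by $E_C$. If the affine hull of $C$ is closed, then $E_C$ is reflexive by the open mapping theorem.

*For the rest of this section, $C$ is a nonempty weakly compact convex subset of an arbitrary Banach space.*

**Lemma 2.2.** *Let $g:C\to\mathbb R$ be such that $g\circ\pi$ has the Baire property for every continuous $\pi:\{0,1\}^{\mathbb N}\to C$.*

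1. *If $v_n\in2^{-n}(C-C)$ for $n\ge1$, there are $c\in C$ and $b\in\mathbb R$ such that $c-v_n\in C$ and $g(c-v_n)\le b$ for infinitely many $n$.*
2. *If $g$ is convex, it is bounded below.*

*Proof.* (1) Write $v_n=2^{-n}(c_n^1-c_n^0)$ with $c_n^0,c_n^1\in C$, and put $\pi(\omega)=\sum_n2^{-n}c_n^{\omega_n}$. For some $b$, the set $A=\{g\circ\pi\le b\}$ is comeager in a cylinder determined by the first $n_0$ coordinates. For $n>n_0$, changing the $n$th coordinate is a homeomorphism of this cylinder. Hence there is an $\omega$ with infinitely many ones such that each of these changes takes $\omega$ into $A$. Take $c=\pi(\omega)$.

(2) Suppose that $g(z_n)\le-4^n$ for $n\ge1$. Fix $z\in C$ and apply (1) to $v_n=2^{-n}(z_n-z)$. Since $c+2^{-n}z=(c-v_n)+2^{-n}z_n$, we obtain

$$g\Big(\frac{c+2^{-n}z}{1+2^{-n}}\Big)\le\frac{b-2^n}{1+2^{-n}}$$

infinitely often. But a real convex function on a segment is bounded below. □

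For $x\in C$ and $0<s\le1$, we call

$$N(x,s)=(1-s)x+sC$$

a *cell* of *ratio* $s$. Cells are closed and convex, they increase with $s$, and

$$p\in N(x,s)\ \Longrightarrow\ N(p,r)\subset N(x,s+r-sr).\tag{2.1}$$

Declare $O\subset C$ open if each $x\in O$ has a cell $N(x,s)\subset O$. This *cell topology* is finer than the norm topology. By (2.1), $x$ is an interior point of $N(x,s)$. Nested cells with ratios tending to zero have a common point, so the usual proof of Baire's theorem shows that $C$ is a Baire space in this topology. Norm Borel sets have the Baire property in it.

Until the end of the proof of Theorem 3.1, the words *open, interior, dense, meager,* and *comeager* refer to the cell topology. The words *closed* and *Borel* refer to the norm. A set $A$ *absorbs at* $p$ if, for each $c\in C$, we have $(1-s)p+sc\in A$ for all sufficiently small $s>0$.

**Lemma 2.3.**

1. *For $p\in C$ and $0<s\le1$, preimages of meager sets under $\iota(c)=(1-s)p+sc$ are meager.*
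2. *If $A$ is comeager in an open set $O$ and $p\in O$, there is $c\in C$ with $(1-1/n)p+c/n\in A$ for all large $n$.*
3. *A set that absorbs at $p$ is nonmeager. If it is Borel, every open neighborhood of $p$ contains a nonempty open set in which it is comeager.*

*Proof.* The map $\iota$ is continuous in the cell topology because $\iota(N(c,r))\subset N(\iota(c),r)$. It also sends cells onto cells. Therefore preimages of dense open sets are dense and open, which proves (1). Applying (1) to $O\setminus A$ with $s=1/n$, $n\ge1$, gives (2). By (2), a meager set cannot absorb at $p$. The last assertion follows from the Baire property, since intersecting with a neighborhood of $p$ preserves absorption. □

Now let $f$ be Borel and satisfy (A1)–(A4). Define

$$h(x,y)=\inf_{0<s\le1}\frac{f(x,(1-s)x+sy)}{s},\qquad \sigma_t(x,y)=\frac{h((1-t)x+ty,y)}{1-t}\quad(0\le t<1).\tag{2.2}$$

The infimum is also the limit as $s\downarrow0$. Thus $h$ is Borel, takes values in $[-\infty,\infty)$, and satisfies $h\le f$ and $h(x,(1-t)x+ty)=t\,h(x,y)$ for $0<t\le1$.

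**Lemma 2.4.** *The function $h$ satisfies (A1)–(A3), and the following hold.*

1. *If $y-x=\sum_{i=1}^k\alpha_i(y_i-x)$ with $\alpha_i>0$, then $h(x,y)\le\sum_i\alpha_ih(x,y_i)$.*
2. *As $t\downarrow0$, $\sigma_t(x,y)$ decreases to $h(x,y)$. For $0<t<1$,*
$$h(x,y)\le-\frac1t\,h((1-t)x+ty,x)\le\sigma_t(x,y).\tag{2.3}$$
3. *If $0\le t'<t<1$, then $\liminf_{s\downarrow0}\sigma_t((1-s)x+sc,y)\ge\sigma_{t'}(x,y)$.*
4. *If $h(x,z)>a$, then $\{w:h(w,z)>a\}$ absorbs at $(1-m)x+mz$ for all small $m>0$.*

*Proof.* Conditions (A1) and (A2) are clear. For (1), put $\alpha=\sum_i\alpha_i$, apply (A4) to

$$x+s(y-x)=\sum_i\frac{\alpha_i}{\alpha}\big(x+s\alpha(y_i-x)\big),$$

divide by $s$, and let $s\downarrow0$.

For (A3), put $x_t=(1-t)x+tc$ and $q=(1-s)x+sy$, with $0<s<1$. By (1),

$$s\,h(x_t,y)\le f(x_t,q)+\frac{(1-s)t}{1-t}f(x_t,c).$$

Hence $\limsup_{t\downarrow0}h(x_t,y)\le f(x,q)/s$. Let $s\downarrow0$.

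The two inequalities in (2.3) follow from (A2) and (1), respectively. The identity

$$\sigma_{(t-t')/(1-t')}\big((1-t')x+t'y,\,y\big)=(1-t')\,\sigma_t(x,y)$$

reduces both the inequality $\sigma_{t'}\le\sigma_t$ and assertion (3) to the case $t'=0$. Thus (2) follows from (2.3) and (A3).

If $x'=(1-s)x+sc$ and $w=(1-t)x'+ty$, with $s,t\in(0,1)$, then (1) gives

$$t\,\sigma_t(x',y)\ge-(1-s)h(w,x)-s\,h(w,c).\tag{2.4}$$

As $s\downarrow0$, the point $w$ tends to $(1-t)x+ty$ along a segment. So (A3) and (2.3) give (3).

Finally, put $p=(1-m)x+mz$ and $w_s=(1-s)p+sc$. Then

$$0\le(1-s)(1-m)h(w_s,x)+(1-s)m\,h(w_s,z)+s\,h(w_s,c).$$

By (A3) and (2.3), $\liminf_{s\downarrow0}h(w_s,z)\ge(1-m)h(x,z)$. This proves (4). □

For a nonempty open set $O$, define

$$G_O(z)=\sup_{w\in O}h(w,z).\tag{2.5}$$

This function is convex and finite. Indeed, $h(w,z)\le-f(z,w)$, and $f(z,\cdot)$ is bounded below by Lemma 2.2. Also, for $x\in O$ and small $t>0$, the point $w=(1-t)x+tz$ lies in $O$, and $h(w,z)$ is finite by (2.3).

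**Lemma 2.5.** *If $G_O(z)>a$, then $h(\cdot,z)\ge a$ on some nonempty open subset of $O$. Consequently, the supremum in (2.5) is unchanged when $O$ is replaced by a dense subset.*

*Proof.* By Lemmas 2.4(4) and 2.3(3), the set $\{h(\cdot,z)>a\}$ is comeager in a nonempty open set $O'\subset O$. Lemma 2.3(2) and (A3) give $h(\cdot,z)\ge a$ throughout $O'$. □

**Lemma 2.6.** *Suppose that $h\le M<\infty$. Let $O$ be open, $x\in O$, $h(x,z)>a$, and $0<t<1$. Then there is a cell $N(y,s)\subset O$ such that*

$$\sigma_t(y',z')>a\quad\forall y'\in N(y,s),\ z'\in N(z,s).$$

*Proof.* Choose $a'$ with $a<a'<h(x,z)$. Choose $\rho\in(0,1)$ with $N(x,\rho)\subset O$ and $(1-\rho)a'-\rho M/t>a$. Put

$$\iota(y)=(1-t)y+tz,\qquad A=\{w:h(w,x)<-ta'\}.$$

Let $V$ be an open set that differs from $A$ by a meager set. Since $A\cap V$ is dense in $V$, Lemma 2.5 gives $h(\cdot,x)\le-ta'$ on $V$.

By (2.3) and (A3), $\iota^{-1}(A)$ absorbs at $x$. On the other hand, $\iota^{-1}(A\setminus V)$ is meager. Hence some interior point $y$ of $N(x,\rho)$ satisfies $\iota(y)\in V$. Take $s$ with $N(y,s)\subset N(x,\rho)$ and $N(\iota(y),s)\subset V$.

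For $y',z'$ as in the statement, $(1-t)y'+tz'\in N(\iota(y),s)\subset V$, and $y'=(1-\rho)x+\rho c$ for some $c\in C$. By (2.4),

$$t\,\sigma_t(y',z')\ge(1-\rho)ta'-\rho M>ta.\qquad\square$$

We call a $C$-valued random variable $Z$ *cellular* if, for each $\varepsilon\in(0,1)$, there is a $C$-valued random variable $X$ with finitely many values such that $Z\in N(X,\varepsilon)$ everywhere. Such a $Z$ has separable range and a Bochner mean $\mathbb EZ\in C$. The next lemma is a Jensen inequality for $h(x,\cdot)$, although this function need not be lower semicontinuous.

**Lemma 2.7.** *If $h\le M<\infty$ and $Z$ is cellular, then $h(x,\mathbb EZ)\le\mathbb E\,h(x,Z)$ for every $x\in C$.*

*Proof.* Put $z=\mathbb EZ$ and suppose that

$$\mathbb E\,h(x,Z)<a<a'<h(x,z).$$

For $0<t<1$, put $H_t(w)=\mathbb E\,\sigma_t(w,Z)$. This function is Borel because $Z$ has separable range. By (2.3), $-M/t\le\sigma_t\le M/(1-t)$. By (A3) and Fatou's lemma, $H_t$ and $\mathbb E\,h(\cdot,Z)$ are upper semicontinuous on segments.

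Using Lemma 2.4(4), choose $p$ such that $\mathbb E\,h(p,Z)<a$ and $\{h(\cdot,z)>a'\}$ absorbs at $p$. By monotone convergence, $H_{2\tau}(p)<a$ for some $\tau\in(0,1/2)$. The Borel set

$$A=\{w:H_{2\tau}(w)<a,\ h(w,z)>a'\}$$

absorbs at $p$, so it is comeager in a nonempty open set $O$. Lemmas 2.3(2) and 2.4(3), with Fatou's lemma, give

$$H_\tau(w)\le a\quad\text{for every }w\in O.\tag{2.6}$$

Choose $x_1\in A\cap O$ and $0<m\le\tau$ with $N(x_1,2m)\subset O$ and $(1-m)a'>a$. By Lemma 2.6, there are $y\in N(x_1,m)$ and $s>0$ such that

$$\sigma_m(y,z')>a'\quad\forall z'\in N(z,s).\tag{2.7}$$

Note that $N(y,m)\subset O$ by (2.1).

Fix $0<r<s$ and a random variable $X$ with finitely many values such that $Z\in N(X,r/2)$. Then $z=(1-r)\mathbb EX+re$ for some nonrandom $e\in C$. Take independent copies $(Z_i,X_i)$, $1\le i\le n$, of $(Z,X)$, and put

$$\bar Z=\frac1n\sum_{i=1}^nZ_i,\qquad \zeta=\frac{\bar Z+re}{1+r},\qquad w=(1-m)y+m\zeta.$$

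With probability tending to one, each value of $X$ has empirical frequency at least $1-r/2$ times its probability. On this event, the average of the $X_i$ lies in $N(\mathbb EX,r/2)$. Hence $\bar Z=(1-r)\mathbb EX+rd$ for some $d\in C$, and

$$\zeta=\frac{z+rd}{1+r}\in N(z,s).$$

Since $\sigma_m$ is bounded, (2.7) gives

$$\liminf_{n\to\infty}\mathbb E\,h(w,\zeta)\ge(1-m)a'.\tag{2.8}$$

Now put $\kappa=m/(n(1+r))$ and write $w=(1-\kappa)w_i+\kappa Z_i$. The point $w_i$ lies in $N(y,m)\subset O$ and is independent of $Z_i$. As $\kappa\le\tau$, (2.6) yields

$$\mathbb E\,h(w,Z_i)=(1-\kappa)\,\mathbb E\,\sigma_\kappa(w_i,Z_i)\le(1-\kappa)a.$$

By convexity,

$$\mathbb E\,h(w,\zeta)\le\frac{(1-\kappa)a+rM}{1+r}.$$

Letting $n\to\infty$ and then $r\downarrow0$, we obtain $(1-m)a'\le a$ from (2.8), a contradiction. □

**Lemma 2.8.** *If $E_C$ is reflexive or $f$ satisfies (D), then every $G_O$ is weakly lower semicontinuous.*

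*Proof.* Assume (D). Suppose that $z_n\to z$ in norm and $G_O(z_n)\le a<a'<G_O(z)$. By Lemma 2.5, $h(\cdot,z)\ge a'$ on a cell $N(y,s)\subset O$. Put $w_n=(1-s)y+sz_n$ and $w=(1-s)y+sz$. Since

$$z-w_n=(z_n-w_n)+\frac1s(w-w_n),$$

Lemma 2.4(1) gives $a'\le a+f(w_n,w)/s$, contrary to (D). Thus the convex function $G_O$ is norm, and hence weakly, lower semicontinuous.

Assume next that $E_C$ is reflexive. It suffices to show that $\{G_O\le a\}$ is closed for $\|\cdot\|_C$. A translate of this set is then weakly compact in $E_C$, and hence in $E$.

Let $\|z_n-z\|_C\to0$ and $G_O(z_n)\le a$. Passing to a subsequence, we may write $z_n-z=v_n/n$ with $v_n\in2^{-n}(C-C)$. Fix $y\in O$. Choose a separable closed convex set $K\subset C$ that contains $y$ and $z$ and satisfies $v_n\in2^{-n}(K-K)$ for all $n$.

The function $g(u)=\sup_{w\in K}h(w,u)$ is finite on $K$, and the sets $\{g>b\}$ are analytic. Analytic sets have the Baire property [12], so Lemma 2.2(1) applies on $K$. Let $c$ and $b$ be as in that lemma. Take $s<1$ with $N(y,s)\subset O$, and put

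$$\zeta_n=\frac{nz+c}{n+1}=\frac{nz_n+(c-v_n)}{n+1},\qquad w_n=(1-s)y+s\zeta_n\in O\cap K.$$

For infinitely many $n$,

$$-\frac{1-s}{s}\,h(w_n,y)\le h(w_n,\zeta_n)\le\frac{na+b}{n+1}.$$

The points $w_n$ tend to $(1-s)y+sz$ along a segment. By (A3) and (2.3), $(1-s)h(y,z)\le a$. Letting $s\downarrow0$ and taking the supremum over $y\in O$, we get $G_O(z)\le a$. □

## 3. Existence theorems

**Theorem 3.1.** *Let $C$ be a nonempty weakly compact convex subset of a Banach space, and let $f$ be a Borel bifunction on $C$ satisfying (A1)–(A4). If $E_C$ is reflexive or $f$ satisfies (D), then $\mathrm{EP}(f)\ne\emptyset$.*

*Proof.* It suffices to find $z$ with $G_C(z)\le0$. Indeed, for $w_t=(1-t)z+ty$, $0<t<1$, we then have

$$0\le(1-t)h(w_t,z)+t\,h(w_t,y)\le t\,f(w_t,y),$$

and (A3) gives $f(z,y)\ge0$.

In Steps 1–3, we assume that $h\le M$ for some $M>0$ and that no such $z$ exists. By Lemma 2.8, there is $\delta>0$ with $G_C>\delta$ on $C$.

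*Step 1.* For a cell $N$, write $G_N$ for $G_{\operatorname{int}N}$. A *plan* is a finite family $P=(\lambda_i,N_i)$ of positive weights with sum one and of cells such that

$$\sum_i\lambda_iG_{N_i}(z)>\delta\quad\forall z\in C.\tag{3.1}$$

The single pair $(1,C)$ is a plan. The *mesh* of a plan is the largest ratio of its cells. A *refinement* of $P$ is a plan $(\lambda_{ij},N_{ij})$ with $N_{ij}\subset N_i$ and $\sum_j\lambda_{ij}=\lambda_i$.

Let $\mathcal D$ be a family of cells such that every nonempty open set contains a member of $\mathcal D$. We claim that every plan has a refinement with cells in $\mathcal D$.

By Lemma 2.5, $G_{N_i}$ is the supremum of the functions $G_N$ with $N\in\mathcal D$ and $N\subset N_i$. By Lemma 2.8 and weak compactness, there are finitely many functions

$$\Psi_j=\sum_i\lambda_iG_{N_{ij}},\qquad N_{ij}\in\mathcal D,\quad N_{ij}\subset N_i,$$

with $\min_C\max_j\Psi_j>\delta$. If the maximum of finitely many real convex functions on a convex set is everywhere at least a given constant, then so is some convex combination of them [20]. Hence $\sum_j\mu_j\Psi_j>\delta$ on $C$ for suitable weights $\mu_j$. Taking $\lambda_{ij}=\lambda_i\mu_j$ and discarding zero weights proves the claim. In particular, refinements of arbitrarily small mesh exist.

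Put $B(P)=\sum_i\lambda_iN_i$. This is a cell whose ratio is at most the mesh of $P$, and it shrinks under refinement.

*Step 2.* Fix $\theta\in(0,1)$ with $\theta M<\delta/2$. For a cell $W$, put

$$S(W)=\{x\in C:(1-\theta)x+\theta c\in\operatorname{int}W\text{ for some }c\in C\}.$$

For each $x\in S(W)$, there is $r>0$ with

$$C\cap\big(x+r(C-C)\big)\subset S(W).\tag{3.2}$$

To see this, let $z=(1-\theta)x+\theta c$ and $N(z,s)\subset\operatorname{int}W$, and take $r=\theta s/(1-\theta)$. If $x'=x+r(e-e')$ with $e,e'\in C$, then

$$(1-\theta)x'+\theta\big((1-s)c+se'\big)=(1-s)z+s\big((1-\theta)x+\theta e\big)\in N(z,s).$$

Now let $P,P'$ be plans, let $W$ be a cell with $B(P')\subset S(W)$, and let $0<t<1$. We construct refinements $\widetilde P=(\tilde\lambda_i,\widetilde N_i)$ and $\widetilde P'$ of mesh at most $t$, and a cell $\widetilde W\subset W$ of ratio at most $t$, such that

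$$B(\widetilde P')\subset S(\widetilde W),\qquad \sum_i\tilde\lambda_i\inf_{\widetilde N_i\times\widetilde W}\sigma_t>\frac\delta2.\tag{3.3}$$

Take successive refinements $P'_k$ of $P'$ with meshes tending to zero. The cells $B(P'_k)$ shrink to a point $x\in S(W)$. Choose $c\in C$ such that $z=(1-\theta)x+\theta c\in\operatorname{int}W$.

Let $\mathcal D$ consist of the cells $N$ of ratio at most $t$ for which

$$\sigma_t>G_N(z)-\frac\delta2\quad\text{on }N\times N(z,s)\text{ for some }s>0.$$

Every nonempty open set $O$ contains such a cell, by Lemma 2.6 with $a=G_O(z)-\delta/2$. Let $\widetilde P$ be a refinement of $P$ with cells in $\mathcal D$. For sufficiently small $s$, the cell $\widetilde W=N(z,s)$ lies in $W$, has ratio at most $t$, and satisfies the inequality in (3.3), by (3.1).

Since $x\in S(\widetilde W)$, (3.2) shows that $B(P'_k)\subset S(\widetilde W)$ for large $k$. Take $\widetilde P'=P'_k$ with $k$ large. This completes the construction.

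*Step 3.* Start with $P=P'=(1,C)$ and $W=W'=C$. Apply Step 2 alternately to $(P,P',W)$ and to $(P',P,W')$, with $t\to0$, each time replacing the objects by the new ones. This is possible because the inclusions $B(P')\subset S(W)$ and $B(P)\subset S(W')$ survive refinement.

Represent the successive plans $P$ by nested partitions of $[0,1)$ into half-open intervals whose lengths are the weights. For $\omega\in[0,1)$, let $Y(\omega)$ be the common point of the corresponding cells. Then $Y$ is cellular, and $\mathbb EY\in B(P)$ at every stage. Define $Y'$ from the plans $P'$ in the same way, on a second copy of $[0,1)$, so that $Y$ and $Y'$ are independent.

The successive cells $W$ shrink to a point $z$. Each of them meets the closed set $(1-\theta)\mathbb EY'+\theta C$. Therefore

$$z=(1-\theta)\mathbb EY'+\theta c\quad\text{for some }c\in C.$$

By (3.3), $\mathbb E\,\sigma_t(Y,z)>\delta/2$ along a sequence $t\to0$. Monotone convergence, convexity, Lemma 2.7, and Fubini's theorem give

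$$\frac\delta2\le\mathbb E\,h(Y,z)\le(1-\theta)\,\mathbb E\,h(Y,\mathbb EY')+\theta M\le(1-\theta)\,\mathbb E\,h(Y,Y')+\theta M.$$

Here Fubini's theorem applies because $h$ is Borel and bounded above, and the random variables have separable ranges. Thus $\mathbb E\,h(Y,Y')>0$. The same argument with $W'$ gives $\mathbb E\,h(Y',Y)>0$. These two inequalities contradict (A2). Hence $\min G_C\le0$ whenever $h$ is bounded above.

*Step 4.* We remove the bound on $h$. Fix $z_0\in C$, and for integers $n>G_C(z_0)$ put

$$K_n=\{z\in C:G_C(z)\le n\}.$$

These sets are weakly compact and convex, their union is $C$, and $h\le n$ on $K_n\times K_n$.

The hypotheses of the theorem pass to $K_n$. This is clear for (A1)–(A4), (D), and measurability. Since $G_C$ is finite and convex, $K_n$ absorbs at $z_0$. Hence $E_{K_n}=E_C$ as vector spaces, and their norms are equivalent by the open mapping theorem.

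Steps 1–3, applied to $K_n$, give $z_n\in K_n$ with $h(\cdot,z_n)\le0$ on $K_n$. Let $O_n$ be the interior of $K_n$ in the cell topology of $C$. By Baire's theorem, $\bigcup_nO_n$ is dense. The sets

$$\{z\in C:h(w,z)\le0\ \ \forall w\in O_n\}$$

are nonempty and decreasing, and they are weakly compact by Lemma 2.8. A common point $z$ satisfies $G_C(z)\le0$ by Lemma 2.5. □

Define

$$A_fx=\{x^*\in E^*:f(x,y)\ge\langle y-x,x^*\rangle\ \ \forall y\in C\}$$

for $x\in C$, and $A_fx=\emptyset$ otherwise. By (A2), $A_f$ is monotone, and $A_f^{-1}0=\mathrm{EP}(f)$.

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex, and reflexive Banach space $E$. Let $f$ be a Borel bifunction satisfying (A1)–(A4). Suppose that $E_C$ is reflexive or that $f$ satisfies (D). Then (1.2) has a unique solution $T_rx$ for all $x\in E$ and $r>0$. Moreover, $A_f$ is maximal monotone, and $\mathrm{EP}(f)$ is closed and convex.*

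*Proof.* Denote the left side of (1.2) by $\tilde f(u,y)$. The added term is jointly norm continuous, monotone, and affine in $y$. Thus Theorem 3.1 gives, for each $R\ge1$, a point $u_R\in C^R$ with $\tilde f(u_R,\cdot)\ge0$ on $C^R$.

By Lemma 2.2, $f(y_0,\cdot)\ge-b$ on $C^1$ for some $b\ge0$. By convexity and (A1), $f(y_0,u)\ge-b\max\{1,\|u-y_0\|\}$ on $C$. Testing with $y_0$ and using (A2), we obtain

$$\langle u_R-y_0,Ju_R-Jx\rangle\le rb\max\{1,\|u_R-y_0\|\}.$$

The left side grows quadratically in $\|u_R\|$, so the points $u_R$ are bounded. For large $R$ we have $\|u_R-y_0\|<R$, and convexity extends the inequality $\tilde f(u_R,\cdot)\ge0$ to $C$. Uniqueness follows from (A2) and the strict monotonicity of $J$.

Inequality (1.2) says that $Jx\in Ju+rA_fu$. Hence $J+rA_f$ is onto for every $r>0$, which is Rockafellar's criterion for maximality [21]. The zero set of a maximal monotone operator is closed and convex. □

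**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a smooth, strictly convex, and reflexive Banach space $E$. The following are equivalent.*

1. *The space $E_C$ is reflexive.*
2. *For every Borel $f$ satisfying (A1)–(A4), problem (1.2) is solvable for all $x\in E$ and $r>0$.*
3. *For every such $f$, the operator $A_f$ is maximal monotone.*
4. *For every such $f$, the set $\mathrm{EP}(f)$ is closed.*

*In particular, all four statements hold if the affine hull of $C$ is closed.*

*Proof.* Theorem 3.2 and its proof give (1) ⇒ (2) ⇒ (3) ⇒ (4).

Suppose that (1) fails. Then some $\|\cdot\|_{C^1}$-closed convex set $K\subset C^1$ is not closed in $E$. Otherwise, each functional in $(E_C)^*$ would have weakly closed sublevel and superlevel sets on $C^1-y_0$, and so would be continuous there for the weak topology of $E$. This would make $C^1-y_0$, and hence the unit ball $C^1-C^1$, weakly compact in $E_C$.

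Choose $x_n\in K$ with $x_n\to x\notin K$ in $E$. Let $L$ be the countable set of rational convex combinations of the $x_n$, and define

$$g(y)=\inf_{d\in L}\|y-d\|_{C^1},\qquad f(u,y)=g(y)-g(u).\tag{3.4}$$

The function $g$ is the $\|\cdot\|_{C^1}$-distance to the convex hull of the $x_n$. So it is finite, convex, and continuous on segments of $C$. It is Borel, being a countable infimum of functions that are lower semicontinuous for the norm of $E$. Thus $f$ is Borel and satisfies (A1)–(A4). But $\mathrm{EP}(f)=\{g=0\}$ contains every $x_n$ and does not contain $x$. Hence (4) fails. □

*Remark 3.4.* For the bifunction (3.4), $T_rx$ does not exist at the limit point $x$, for any $r>0$. Indeed, putting $y=x_n$ in (1.2) and passing to the limit gives

$$r\,g(u)+\langle u-x,Ju-Jx\rangle\le0.$$

This forces $u=x$ and $g(x)=0$, which is false. With $T=I$ and starting point $x$, the first step of the algorithm in [1] is therefore undefined, although $\mathrm{EP}(f)\ne\emptyset$. This happens, for example, on the compact set $C=\{x\in\ell^2:|x_k|\le1/k\ \forall k\}$, for which $E_C$ is isomorphic to $\ell^\infty$.

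The same failure occurs on $C=E$, whenever $\dim E=\infty$, if $g$ is the absolute value of a discontinuous linear functional. So the Borel assumption cannot be omitted.

*Remark 3.5.* The hypotheses of Theorem 3.2 do not imply lower semicontinuity. Let $C$ be the positive part of the unit ball of $\ell^2$, and put

$$g(x)=-\sum_{k\ge1}2^{-k}\sqrt{x_k},\qquad f(x,y)=\max\{g'(x;y-x),-1\}.$$

Then $E_C=\ell^2$. The bifunction $f$ is Borel and satisfies (A1)–(A4), with (A2) following from $f(x,y)\le g(y)-g(x)$. If $\|x\|<1$ and $x_k=0$, then $f(x,x+te_k)=-1$ for all small $t>0$. Thus $f(x,\cdot)$ fails to be lower semicontinuous at $x$ for a norm dense set of points $x$.

## 4. Strong convergence theorem

We now return to the algorithm of [1]. We insert $\Pi_C$ in the definition of $z_n$, because the unprojected point need not lie in the domain of $T$. This changes nothing when that point belongs to $C$.

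**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $f$ be a Borel bifunction satisfying (A1)–(A4), and suppose that $E_C$ is reflexive or that $f$ satisfies (D). Let $T:C\to C$ be closed and hemirelatively nonexpansive, with $F=F(T)\cap\mathrm{EP}(f)\ne\emptyset$. Suppose that $\alpha_n,\beta_n\in[0,1]$, $\liminf_n(1-\alpha_n)\beta_n(1-\beta_n)>0$, and $\inf_nr_n>0$. For $x_0\in C$ and $C_{-1}=Q_{-1}=C$, put*

$$\begin{aligned}
z_n&=\Pi_CJ^{-1}\big(\beta_nJx_n+(1-\beta_n)JTx_n\big),\\
y_n&=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTz_n\big),\\
u_n&=T_{r_n}y_n,\\
C_n&=\{z\in C_{n-1}\cap Q_{n-1}:\phi(z,u_n)\le\phi(z,x_n)\},\\
Q_n&=\{z\in C_{n-1}\cap Q_{n-1}:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}&=\Pi_{C_n\cap Q_n}x_0.
\end{aligned}\tag{4.1}$$

*Then $\{x_n\}$ is well defined and converges strongly to $\Pi_Fx_0$.*

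*Proof.* We follow [1], except for the two places where lower semicontinuity was needed. By Theorem 3.2 and Lemma 2.1(4), the resolvents exist and $F$ is closed and convex.

Let $q\in F$. Since $f(u_n,q)\le-f(q,u_n)\le0$, (1.2) gives $\langle q-u_n,Ju_n-Jy_n\rangle\ge0$. Therefore

$$\phi(q,u_n)+\phi(u_n,y_n)\le\phi(q,y_n)\le\alpha_n\phi(q,x_n)+(1-\alpha_n)\phi(q,z_n)\le\phi(q,x_n).\tag{4.2}$$

By induction and Lemma 2.1(1), the closed convex sets $C_n\cap Q_n$ contain $F$. They decrease, so for $m>n$,

$$\phi(x_m,x_n)\le\phi(x_m,x_0)-\phi(x_n,x_0),\qquad \phi(x_n,x_0)\le\phi(q,x_0).\tag{4.3}$$

By Lemma 2.1(2), $\{x_n\}$ is a Cauchy sequence. Let $\hat x$ be its limit. From $\phi(x_{n+1},u_n)\le\phi(x_{n+1},x_n)$, we get $u_n\to\hat x$.

The sequence $\{Tx_n\}$ is bounded. Using Lemma 2.1(3) in the last inequality of (4.2), we obtain

$$\phi(u_n,y_n)+(1-\alpha_n)\beta_n(1-\beta_n)\gamma(\|Jx_n-JTx_n\|)\le\phi(q,x_n)-\phi(q,u_n)\longrightarrow0.$$

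Since $J$ and $J^{-1}$ are uniformly continuous on bounded sets, $y_n\to\hat x$ and $Tx_n\to\hat x$. As $T$ is closed, $\hat x\in F(T)$.

Put $u=T_1\hat x$. Test the inequality defining $u_n$ with $u$, and the inequality defining $u$ with $u_n$. Adding and using (A2) gives

$$\langle u_n-u,J\hat x-Ju\rangle\le\frac1{r_n}\langle u-u_n,Ju_n-Jy_n\rangle\longrightarrow0.$$

Hence $\langle\hat x-u,J\hat x-Ju\rangle\le0$. Thus $\hat x=T_1\hat x$, which means that $\hat x\in\mathrm{EP}(f)$. Finally, (4.3) gives $\phi(\hat x,x_0)\le\phi(q,x_0)$ for all $q\in F$, so $\hat x=\Pi_Fx_0$. □

**Corollary 4.2.** *Let $C$ be a nonempty closed convex subset of a uniformly convex and uniformly smooth Banach space. Then $E_C$ is reflexive if and only if (4.1) is well defined and converges strongly to $\Pi_Fx_0$ for every Borel $f$ satisfying (A1)–(A4) and all $T$, $x_0$, and parameters as in Theorem 4.1.*

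*Proof.* Combine Theorem 4.1 with Remark 3.4. □

## References

[1] Y. Cheng and M. Tian, "Strong convergence theorem by monotone hybrid algorithm for equilibrium problems, hemirelatively nonexpansive mappings, and maximal monotone operators," *Fixed Point Theory and Applications*, vol. 2008, Article ID 617248, 2008.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] W. Takahashi and K. Zembayashi, "Strong and weak convergence theorems for equilibrium problems and relatively nonexpansive mappings in Banach spaces," *Nonlinear Analysis*, vol. 70, pp. 45–57, 2009.

[4] Y. Su, D. Wang, and M. Shang, "Strong convergence of monotone hybrid algorithm for hemi-relatively nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2008, Article ID 284613, 2008.

[5] K. Fan, "A minimax inequality and applications," in *Inequalities III*, pp. 103–113, Academic Press, 1972.

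[6] H. Brezis, L. Nirenberg, and G. Stampacchia, "A remark on Ky Fan's minimax principle," *Bollettino della Unione Matematica Italiana*, vol. 6, pp. 293–300, 1972.

[7] M. Bianchi and S. Schaible, "Generalized monotone bifunctions and equilibrium problems," *Journal of Optimization Theory and Applications*, vol. 90, pp. 31–43, 1996.

[8] J. Cotrina and Y. García, "Existence results for equilibrium problem," arXiv:1701.00152, 2017.

[9] K. Aoyama, Y. Kimura, and W. Takahashi, "Maximal monotone operators and maximal monotone functions for equilibrium problems," *Journal of Convex Analysis*, vol. 15, pp. 395–409, 2008.

[10] N. Hadjisavvas and H. Khatibzadeh, "Maximal monotonicity of bifunctions," *Optimization*, vol. 59, pp. 147–160, 2010.

[11] R. I. Boţ and S.-M. Grad, "Approaching the maximal monotonicity of bifunctions via representative functions," arXiv:1105.5550, 2011.

[12] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

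[13] S. Dolecki, G. H. Greco, and A. Lechicki, "When do the upper Kuratowski topology (homeomorphically, Scott topology) and the co-compact topology coincide?" *Transactions of the American Mathematical Society*, vol. 347, pp. 2869–2884, 1995.

[14] L. Ambrosio, S. Di Marino, and G. Savaré, "On the duality between $p$-modulus and probability measures," *Journal of the European Mathematical Society*, vol. 17, pp. 1817–1853, 2015.

[15] B. Fuglede, "Extremal length and functional completion," *Acta Mathematica*, vol. 98, pp. 171–219, 1957.

[16] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[17] Y. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, 1996.

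[18] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, pp. 938–945, 2002.

[19] H. K. Xu, "Inequalities in Banach spaces with applications," *Nonlinear Analysis*, vol. 16, pp. 1127–1138, 1991.

[20] K. Fan, I. Glicksberg, and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proceedings of the American Mathematical Society*, vol. 8, pp. 617–622, 1957.

[21] R. T. Rockafellar, "On the maximality of sums of nonlinear monotone operators," *Transactions of the American Mathematical Society*, vol. 149, pp. 75–88, 1970.
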